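\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nc}[1]{\|#1\|_{\rm c}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Gradient-tracking in multi-cluster games with nonconvex constraints: linear convergence up to a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-cluster games with Lipschitz local gradients and a $\mu$-strongly monotone, $L$-Lipschitz game mapping. Projected gradient-tracking has been analyzed for such games with convex constraint sets. We allow arbitrary closed sets, including disconnected and discrete ones. In place of convexity, we assume that one feasible point satisfies the equilibrium inequality up to a quadratic term of weight $\nu<\mu$. This point is a Nash equilibrium, and for convex sets it always exists with $\nu=0$. We give a distributed algorithm that converges to it linearly from every initialization. With $\chi=L/(\mu-\nu)$, each agent needs $O(\chi)$ gradients and $O(\chi^2)$ projections per digit of accuracy. For $L\ge8\mu$, both orders are optimal among deterministic algorithms in unrestricted dimension. If instead $\nu>\mu$ and $L>\mu$, even randomized algorithms need exponentially many projections in the dimension. We apply the result to microgrids with on/off generators and prohibited operating zones.
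\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{icrogrids} that buy power on a common market face two coupled tasks. The devices of one microgrid must agree on a cheap dispatch, while different microgrids compete through the market price. Multi-cluster games describe this situation: the agents of a cluster share an objective, each of them knows only one summand of it, and the clusters play a non-cooperative game. Device constraints are an essential part of the model, and many are not convex. A generator may be either switched off or run above a minimum output, and some output ranges may be prohibited.

Linearly convergent algorithms for unconstrained multi-cluster games were developed in \cite{Meng,Leaderless}. Zimmermann, Tatarenko, Willert and Adamy \cite{Source} added constraints. Their Theorem~1, which is our starting point, asserts linear convergence of projected gradient-tracking for strongly monotone games with convex compact sets and a sufficiently small step size. Nguyen et al.\ \cite{Nguyen} treat directed graphs by means of an averaging step. Regarding the condition number $\kappa=L/\mu$, Tatarenko and Nedi\'c \cite{TN} need $O(\kappa^2)$ iterations per digit in games with one agent per cluster. Kovalev et al.\ \cite{Kovalev} attain the optimal order $\kappa$ for decentralized variational inequalities with strongly monotone local operators. All these works rely on convex feasible sets.

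Less is known without convexity. For minimization, projected gradient methods converge linearly under conditions that compare the curvature of the set with the gradient throughout a region containing the iterates \cite{Barber,Balashov}. Decentralized methods on manifolds reach stationary points \cite{Deng}. For mixed-integer games, equilibria have been characterized by convexification \cite{Harks}. We are not aware of an earlier global linear rate for strongly monotone games over general closed sets accessed by projection, even with full information. The difficulty is that the projection is discontinuous, and small gradient steps cannot cross gaps in the set. Example~\ref{ex} shows that no constant step size need work.

Our contributions are the following.
\begin{enumerate}
\item We replace convexity and compactness in \cite[Theorem~1]{Source} by closedness and one inequality at the equilibrium, with a parameter $\nu<\mu$. Every convex instance satisfies it with $\nu=0$. Under this condition, a new gradient-tracking algorithm converges globally at an explicit, dimension-free linear rate (Theorem~\ref{th:main}). It uses several projections and several mixing rounds per gradient.
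\item For $L\ge8\mu$, its gradient and projection counts are optimal up to absolute constants among deterministic algorithms in unrestricted dimension (Theorem~\ref{th:lower}).
\item The threshold $\mu$ cannot be raised. For any $\nu>\mu$ and $L>\mu$, the number of projections required is exponential in the dimension (Theorem~\ref{th:threshold}).
\end{enumerate}

Several ingredients are borrowed. For minimization, our condition is a stationarity notion of the type used in \cite{BeckEldar}, and it is closely related to the global optimality certificate for binary problems in \cite{BeckTeboulle}. Moving a quadratic term from the cost to the constraint before dualizing is the classical construction behind proximal hulls \cite{RW}. The outer step of the algorithm is the reflected step of \cite{MT}. The inner loop follows the sliding idea of \cite{Lan}, and tracking with repeated mixing follows \cite{Ye}. Our main observation is that a nonconvex projection is cocoercive relative to one point (Lemma~\ref{le:coco}). This suffices for the whole analysis, even if the agents of a cluster obtain very different projections.

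Sections~\ref{s:not} and~\ref{s:prob} fix the notation and the problem. Section~\ref{s:alg} describes the algorithm, and Section~\ref{s:conv} establishes its convergence. Section~\ref{s:low} contains the lower bounds and Section~\ref{s:app} the application. We conclude in Section~\ref{s:con}.

\section{Notations}\label{s:not}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\col$ for stacking, and $\bm1$ for a vector of ones. For a nonempty closed set $S$, $\proj_S[y]$ is the set of points of $S$ nearest to $y$. One \emph{projection} returns one of these points, with ties broken arbitrarily. A mapping $M$ is $\mu$-strongly monotone if $\ip{M(x)-M(y)}{x-y}\ge\mu\|x-y\|^2$ for all $x,y$.

\section{Problem Formulation}\label{s:prob}
\subsection{Game-theoretic Problem}
There are $N$ agents, partitioned into clusters $\I_1,\dots,\I_H$ of sizes $N_h\ge1$. Cluster $h$ chooses $x^h\in\Omega^h\subseteq\R^{n_h}$. The joint action is $x=\col(x^h)\in\R^n$, and $\Omega=\prod_h\Omega^h$. The matrix $Q_h$ extracts block $h$, so $Q_hx=x^h$. Cluster $h$ solves
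\begin{equation}
\min_{x^h\in\Omega^h}F^h(x^h,x^{-h}),\qquad F^h=\frac1{N_h}\sum_{i\in\I_h}f_i^h .
\end{equation}
The game mapping is $M=\col(M^h)$, where $M^h=\nabla_hF^h$ is the gradient with respect to $x^h$.

\begin{definition}
A point $x\in\Omega$ is a \emph{Nash equilibrium} if $x^h$ minimizes $F^h(\cdot,x^{-h})$ globally over $\Omega^h$ for every $h$. It is \emph{strict} if all these minimizers are unique.
\end{definition}

\begin{assum}\label{as:set}
Every $\Omega^h$ is nonempty and closed.
\end{assum}
\begin{assum}\label{as:map}
The gradients $\nabla_hf_i^h$ exist and are $L_1$-Lipschitz on $\R^n$. The mapping $M$ is $L$-Lipschitz and $\mu$-strongly monotone on $\R^n$, with $\mu>0$.
\end{assum}
Lipschitz continuity of the local gradients is also used in the proof in \cite{Source}, and we list it explicitly. The individual $f_i^h$ need not be convex. The next condition takes the place of convexity of the sets.

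\begin{assum}\label{as:sup}
There are $\nu\in[0,\mu)$ and $x^*\in\Omega$ such that, for every $h$ and every $p\in\Omega^h$,
\begin{equation}\label{eq:sup}
\ip{M^h(x^*)}{p-x^{*h}}+\frac\nu2\|p-x^{*h}\|^2\ge0 .
\end{equation}
\end{assum}

\begin{lemma}\label{le:ne}
Let Assumptions~\ref{as:set} and~\ref{as:map} hold.
\begin{enumerate}
\item[a)] At most one point satisfies Assumption~\ref{as:sup}, and it is a strict Nash equilibrium.
\item[b)] If all $\Omega^h$ are convex, Assumption~\ref{as:sup} holds with $\nu=0$, and $x^*$ is the only Nash equilibrium.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{ap:ne}.

\begin{remark}
For $\nu>0$, inequality \eqref{eq:sup} says that
\[
x^{*h}\in\proj_{\Omega^h}\big[x^{*h}-M^h(x^*)/\nu\big].
\]
Thus $\Omega^h$ is touched at $x^{*h}$ by an outer ball, where a convex set would have a supporting half-space. No other regularity of the set is required. The condition remains true when $\nu$ is increased. With nonconvex sets it can fail, and when it holds the game may have further equilibria.
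\end{remark}

\begin{example}\label{ex}
Take a single agent with $\Omega=(\{0\}\cup[1,2])\times[-1,1]$ and $F(x)=\frac12(x_1-\frac34)^2+\frac32x_2^2$. Then $\mu=1$, and Assumption~\ref{as:sup} holds at $x^*=(1,0)$ with $\nu=\frac12$. The method of \cite{Source} reduces here to projected gradient descent with a step size $\alpha$. Start it at $(0,1)$. If $\alpha<\frac23$, then $x_1=0$ forever. If $\alpha\ge\frac23$, then $|x_2|=1$ forever.
\end{example}

\subsection{Distributed setting}
As in \cite{Source}, agent $i\in\I_h$ has access only to $\nabla_hf_i^h$ and to projections onto $\Omega^h$. Messages travel over a global graph on all agents and over one local graph per cluster.

\begin{assum}\label{as:graph}
All these graphs are undirected and connected. Their weight matrices $W$ and $V^h$ are doubly stochastic, with positive entries exactly on the edges and on the diagonal.
\end{assum}

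Consequently, some $\sigma\in(0,1)$ bounds the norms of $W-\frac1N\bm1\bm1^T$ and of all $V^h-\frac1{N_h}\bm1\bm1^T$. Given $\delta\in(0,1)$, set $\hat W=W^t$ and $\hat V^h=(V^h)^t$ with
\begin{equation}\label{eq:t}
t=\lceil\ln(1/\delta)/(1-\sigma)\rceil .
\end{equation}
These matrices have unit row and column sums, can be applied in $t$ rounds, and satisfy
\begin{equation}\label{eq:mix}
\|\hat W-\tfrac1N\bm1\bm1^T\|\le\delta,\qquad\|\hat V^h-\tfrac1{N_h}\bm1\bm1^T\|\le\delta .
\end{equation}
For symmetric weights, one may instead apply the polynomial $T_t(\cdot/\sigma)/T_t(1/\sigma)$ to $W$ and $V^h$, where $T_t$ is the Chebyshev polynomial \cite{Scaman}. Since $T_t(1/\sigma)\ge\frac12e^{t\sqrt{1-\sigma}}$, the same properties then hold with $t=\lceil\ln(2/\delta)/\sqrt{1-\sigma}\rceil$.

\section{Algorithm}\label{s:alg}
The agents are assumed to know $\mu,\nu,L,L_1,\sigma,N$ and the size of their own cluster. They use the constants
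\begin{equation}\label{eq:par}
\begin{gathered}
\gamma=\frac{\mu+\nu}2,\quad m=\frac{\mu-\nu}2,\quad\chi=\frac L{\mu-\nu},\quad K=\lceil8\chi\rceil,\\
\eta=\frac1{mK},\quad\zeta=1+\eta(L_1+\gamma),\quad\delta=\frac1{80\zeta NK^2}.
\end{gathered}
\end{equation}
Note that $K\ge8$ and $\eta L\le\frac14$.

We hand a part $\gamma$ of the monotonicity of $M$ over to the constraint. The remaining mapping $A(x)=M(x)-\gamma x$ is $m$-strongly monotone. It is also $L$-Lipschitz, since $L^2-2\gamma\mu+\gamma^2\le L^2$. With $\lambda^*=-A(x^*)$, the pair $(x^*,\lambda^*)$ solves
\[
A(x)+\lambda=0,\qquad x\in\proj_\Omega[\lambda/\gamma].
\]
The algorithm moves $x$ freely in $\R^n$ and applies the projection only to the multiplier $\lambda$.

For $i\in\I_h$, let $g_i(u)=\nabla_hf_i^h(u)-\gamma Q_hu$. Agent $i$ stores an estimate $u_i\in\R^n$ of the joint action, a tracking variable $y_i\in\R^{n_h}$ and a multiplier $\lambda_i\in\R^{n_h}$. It chooses $u_i(0)$ and $\lambda_i(0)$ arbitrarily and sets $y_i(-1)=y_i(0)=g_i(u_i(0))$. Iteration $k\ge0$ has three stages.

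\emph{Extrapolation.} The agent computes
\begin{equation}\label{eq:a1}
a_i=2y_i(k)-y_i(k-1),\qquad w_i=Q_hu_i(k)-\eta a_i .
\end{equation}

\emph{Local projections.} Starting from $\lambda_{i,0}=\lambda_i(k)$, it performs for $j=0,\dots,K-1$
\begin{equation}\label{eq:a2}
\begin{aligned}
p_{i,j}&\in\proj_{\Omega^h}[\lambda_{i,j}/\gamma],\\
\lambda_{i,j+1}&=\frac{\lambda_{i,j}+m(w_i-p_{i,j})}{1+m\eta}.
\end{aligned}
\end{equation}
It then sets $\lambda_i(k+1)=\lambda_{i,K}$ and $l_i=\frac1K\sum_{j=1}^K\lambda_{i,j}$. Its feasible action at iteration $k$ is $p_i(k)=p_{i,0}$.

\emph{Consensus and tracking.} With $h(j)$ denoting the cluster of agent $j$,
\begin{align}
u_i(k+1)&=\sum_{j=1}^N\hat W_{ij}\Big[u_j(k)-\frac{\eta N}{N_{h(j)}}Q_{h(j)}^T(a_j+l_j)\Big],\label{eq:a3}\\
y_i(k+1)&=\sum_{j\in\I_h}\hat V^h_{ij}\big[y_j(k)+g_j(u_j(k+1))\nonumber\\
&\hspace{34mm}-g_j(u_j(k))\big].\label{eq:a4}
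\end{align}
An iteration costs each agent one new gradient, $K$ projections and $2t$ communication rounds.

\section{Proving convergence}\label{s:conv}
The following lemma is the only property of the projection that we need.

\begin{lemma}\label{le:coco}
Under Assumptions~\ref{as:set}--\ref{as:sup}, every $\lambda\in\R^{n_h}$ and every $p\in\proj_{\Omega^h}[\lambda/\gamma]$ satisfy
\[
\ip{\lambda-\lambda^{*h}}{p-x^{*h}}\ge\frac m2\|p-x^{*h}\|^2 .
\]
In particular, $\|p-x^{*h}\|\le\frac2m\|\lambda-\lambda^{*h}\|$.
\end{lemma}
\begin{IEEEproof}
Expanding $\|\lambda/\gamma-p\|^2\le\|\lambda/\gamma-x^{*h}\|^2$ gives
\[
\ip{\lambda-\gamma x^{*h}}{p-x^{*h}}\ge\frac\gamma2\|p-x^{*h}\|^2 .
\]
Add \eqref{eq:sup}, and use $\lambda^{*h}=\gamma x^{*h}-M^h(x^*)$ and $\gamma-\nu=m$.
\end{IEEEproof}

For a family $\bm v=(v_i)$ with $v_i\in\R^{n_h}$ for $i\in\I_h$, define
\[
\nc{\bm v}^2=\sum_h\frac1{N_h}\sum_{i\in\I_h}\|v_i\|^2,\qquad\bar v^h=\frac1{N_h}\sum_{i\in\I_h}v_i,
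\]
and $\bar v=\col(\bar v^h)\in\R^n$. For $z\in\R^n$, the expression $\bm v-z$ denotes the family $(v_i-z^{h(i)})$.

Let $x_k=\frac1N\sum_iu_i(k)$, with $x_{-1}=x_0$. Put
\begin{gather*}
\tilde x_k=x_k-x^*,\quad d_k=x_k-x_{k-1},\\
B_k=\eta\big(A(x_k)-A(x_{k-1})\big),\quad\Lambda_k=\nc{\bm\lambda(k)-\lambda^*}^2 .
\end{gather*}
Progress is measured by
\[
\Phi_k=\|\tilde x_k\|^2-2\ip{B_k}{\tilde x_k}+\tfrac12\|d_k\|^2+\eta^2\Lambda_k .
\]
Because $\|B_k\|\le\frac14\|d_k\|$, we have
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi_k&\ge\tfrac34\|\tilde x_k\|^2+\tfrac14\|d_k\|^2+\eta^2\Lambda_k,\\
\Phi_k&\le\tfrac54\|\tilde x_k\|^2+\tfrac34\|d_k\|^2+\eta^2\Lambda_k .
\end{aligned}
\end{equation}
Disagreement is measured by
\begin{gather*}
U_k=\Big(\sum_i\|u_i(k)-x_k\|^2\Big)^{1/2},\quad Y_k=\nc{\bm y(k)-\bar y(k)},\\
D_k=\zeta U_k+\eta Y_k,\qquad E_k=2D_k+D_{k-1},
\end{gather*}
where $U_{-1}=U_0$ and $Y_{-1}=Y_0$. These quantities obey the following system of inequalities.

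\begin{prop}\label{pr:sys}
Let Assumptions~\ref{as:set}--\ref{as:graph} hold. For every $k\ge0$ there is $\Sigma_k\ge0$ such that
\begin{align}
\Phi_{k+1}+\Sigma_k/K&\le\Phi_k+7KE_k^2,\label{eq:s1}\\
\Phi_{k+1}&\le6\Sigma_k+18E_k^2,\label{eq:s2}\\
D_{k+1}&\le5\delta\zeta N\big(\sqrt{\Sigma_k}+E_k\big).\label{eq:s3}
\end{align}
\end{prop}
Appendix~\ref{ap:sys} contains the proof. We can now derive the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:set}--\ref{as:graph} hold, and run \eqref{eq:a1}--\eqref{eq:a4} with the constants \eqref{eq:par}. Set
\[
\rho=1-\frac1{32K},\qquad R=\max\{\sqrt{\Phi_0},\,30KD_0\}.
\]
For every initialization, every choice of nearest points, every $i\in\I_h$ and every $k\ge0$,
\begin{align*}
\|u_i(k)-x^*\|&\le2R\rho^k,\\
\|p_i(k)-x^{*h}\|&\le2K\sqrt{N_h}\,R\rho^k .
\end{align*}
Hence, for $0<\epsilon\le R$, all estimates $u_i$ are within $\epsilon$ of the Nash equilibrium $x^*$ after
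\[
O\big(\chi\ln(2R/\epsilon)\big)\text{ gradients},\quad O\big(\chi^2\ln(2R/\epsilon)\big)\text{ projections}
\]
per agent and $O(t\chi\ln(2R/\epsilon))$ communication rounds. The hidden constants are absolute.
\end{theorem}

\begin{IEEEproof}
Write $r_k=R\rho^k$. We show by induction that
\begin{equation}\label{eq:ind}
\Phi_k\le r_k^2,\qquad D_k\le r_k/(30K).
\end{equation}
For $k=0$ this is the definition of $R$. Suppose it holds up to $k$. Since $\rho\ge255/256$ and $D_{-1}=D_0$, we have $E_k\le3.1\,r_k/(30K)$.

Combining \eqref{eq:s1} and \eqref{eq:s2} gives
\[
\Big(1+\frac1{6K}\Big)\Phi_{k+1}\le\Phi_k+8KE_k^2\le\Big(1+\frac1{10K}\Big)r_k^2 .
\]
For $K\ge8$,
\[
\rho^2\Big(1+\frac1{6K}\Big)\ge1+\frac5{48K}-\frac1{96K^2}\ge1+\frac1{10K}.
\]
Therefore $\Phi_{k+1}\le r_{k+1}^2$.

Next, \eqref{eq:s1} and $\Phi_{k+1}\ge0$ imply
\[
\sqrt{\Sigma_k}+E_k\le\sqrt{K\Phi_k}+3KE_k\le(\sqrt K+0.31)r_k\le\tfrac K2r_k .
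\]
By \eqref{eq:s3} and the choice of $\delta$, we get $D_{k+1}\le r_k/(32K)\le r_{k+1}/(30K)$. This proves \eqref{eq:ind}.

Now \eqref{eq:Phi} yields $\|u_i(k)-x^*\|\le\|\tilde x_k\|+U_k\le2r_k$. It also yields $\|\lambda_i(k)-\lambda^{*h}\|\le\sqrt{N_h}\,r_k/\eta$, so the bound on $p_i(k)$ follows from Lemma~\ref{le:coco} and $m\eta=1/K$. Finally, $\lceil32K\ln(2R/\epsilon)\rceil$ iterations suffice for accuracy $\epsilon$, and $K\le9\chi$.
\end{IEEEproof}

\begin{remark}
By Lemma~\ref{le:ne}, the theorem covers all closed convex sets, with $\chi=L/\mu$. The network and $L_1$ affect the cost per digit only through $t$, in which $N$ and $L_1$ appear logarithmically. If $x^{*h}$ is isolated in $\Omega^h$, as it is for integer actions, then $p_i(k)=x^{*h}$ exactly after finitely many iterations.
\end{remark}

\begin{remark}
The cost of cluster $h$ may contain an additional term $\psi^h(x^h)$ known to its agents, such as an absolute value or a fixed operating cost. Let $\psi^h:\Omega^h\to\R$ be lower semicontinuous and bounded below. Add $\psi^h(p)-\psi^h(x^{*h})$ to the left side of \eqref{eq:sup}, and replace the projection by a minimizer of $\psi^h(p)+\frac\gamma2\|p-\lambda/\gamma\|^2$ over $\Omega^h$. The values of $\psi^h$ cancel in the proof of Lemma~\ref{le:coco}, so Theorem~\ref{th:main} is unchanged.
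\end{remark}

\section{Lower bounds}\label{s:low}
In this section communication is free. An algorithm knows the constants and the dimension, makes adaptive queries at arbitrary points, and then outputs a point $\hat x$.

\begin{theorem}\label{th:lower}
Let $0\le\nu<\mu\le L/8$, let $k\ge1$, and fix a deterministic algorithm. In each case below there is a zero-sum game of two single-agent clusters, with quadratic costs and compact sets, in a dimension depending on $k$ and $\chi$. It satisfies Assumptions~\ref{as:set}--\ref{as:sup}, has $x^*\ne0$ as its only Nash equilibrium, and forces the stated error.
\begin{enumerate}
\item[a)] If the algorithm knows the sets and evaluates the costs and their gradients at $k$ points, then
\[
\|\hat x-x^*\|\ge\tfrac12e^{-2k/\chi}\|x^*\| .
\]
\item[b)] If the algorithm knows the costs and makes $k$ projections, then, for a suitable fixed rule of breaking ties,
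\[
\|\hat x-x^*\|\ge\tfrac13e^{-32k/\chi^2}\|x^*\| .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:low}. On these instances, zero initialization gives $R\le2\|x^*\|$. Thus both counts in Theorem~\ref{th:main} are matched, including the logarithm. On convex sets, the method of \cite{MT} needs only one projection per gradient. Part b) shows that the extra factor $\chi$ is unavoidable for general closed sets, even when $\nu=0$.

\begin{theorem}\label{th:threshold}
Let $L>\mu>0$ and $\nu>\mu$. There is $c=c(\mu,\nu,L)>0$ with the following property. For every $d\ge2$ and every randomized algorithm that knows the cost and makes $k$ projections, there is a single-agent instance in $\R^{d+1}$ with a compact set such that:
\begin{enumerate}
\item[a)] Assumption~\ref{as:map} holds, and \eqref{eq:sup} holds with this $\nu$ at the only Nash equilibrium $x^*$, where $\|x^*\|=1$;
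\item[b)] $\Pr(\|\hat x-x^*\|\le\frac12)\le(k+1)e^{-cd}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:thr}.

\section{Application to power management}\label{s:app}
Consider the day-ahead market of \cite{Source}, without batteries for brevity. In time slot $\tau$, generator $i$ produces $z_i(\tau)\in G_i$ at cost $\alpha_iz_i(\tau)^2+\beta_iz_i(\tau)$, where $\alpha_i>0$. We let $G_i$ be any finite union of compact intervals, possibly degenerate. This includes $\{0\}\cup[\underline z_i,\overline z_i]$ and prohibited zones.

Microgrid $h$ has demand $\Delta^h(\tau)$ and buys $P^h(\tau)=\Delta^h(\tau)-\sum_{i\in\I_h}z_i(\tau)$ at the price $q\sum_{h'}P^{h'}(\tau)$, with $q>0$. Its cost $F^h$ is the sum of generation and purchase costs over all slots. Its marginal purchase price is
\[
\pi^h(\tau)=q\Big(P^h(\tau)+\sum_{h'}P^{h'}(\tau)\Big).
\]

Use the variables $x_i(\tau)=\sqrt{2\alpha_i}\,z_i(\tau)$. In each slot, the Jacobian of $M$ is $I+qC^T(I+\bm1\bm1^T)C$, where $C$ sums $x_i/\sqrt{2\alpha_i}$ over each microgrid. So Assumption~\ref{as:map} holds, for any splitting into quadratic local costs, with
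\[
\mu=1,\qquad L=1+q(H+1)\max_h\sum_{i\in\I_h}\frac1{2\alpha_i}.
\]
A projection rounds each coordinate to the nearest admissible value.

\begin{corol}
In this model, Assumption~\ref{as:sup} holds for some $\nu<1$ if and only if there is a dispatch $z^*$ in which every $z_i^*(\tau)$ is the unique minimizer of $\alpha_iz^2+(\beta_i-\pi^h(\tau))z$ over $G_i$, with $\pi^h$ evaluated at $z^*$. With such a $\nu$ and Assumption~\ref{as:graph}, the algorithm converges linearly to this equilibrium, and the feasible actions have the correct on/off status after finitely many iterations.
\end{corol}
\begin{IEEEproof}
Since $\Omega^h$ is a product, \eqref{eq:sup} separates over coordinates. Omitting $\tau$, it reads
\[
(2\alpha_iz_i^*+\beta_i-\pi^h)(z-z_i^*)+\nu\alpha_i(z-z_i^*)^2\ge0,\quad z\in G_i .
\]
For $\nu=1$, the left side is the increase of $\alpha_iz^2+(\beta_i-\pi^h)z$ from $z_i^*$ to $z$. Hence validity for some $\nu<1$ makes $z_i^*$ the unique minimizer.

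Conversely, let $z_i^*$ be the unique minimizer. On the component of $G_i$ that contains it, the inequality holds with $\nu=0$ by first-order optimality. The other components form a compact set on which it is strict for $\nu=1$. It therefore holds for some $\nu<1$. Take the largest such value over the finitely many coordinates. The last statement follows from Theorem~\ref{th:main}, because the components of $G_i$ are separated.
\end{IEEEproof}

Thus Assumption~\ref{as:sup} asks that marginal prices support the dispatch without side payments, a familiar issue in markets with nonconvex units \cite{Gribik}.

\section{Conclusion}\label{s:con}
Linear convergence of distributed equilibrium seeking in strongly monotone multi-cluster games extends to closed constraint sets whenever \eqref{eq:sup} holds with $\nu<\mu$. In the oracle model of Section~\ref{s:low}, the threshold is sharp and, for $L\ge8\mu$, both oracle counts are optimal in order among deterministic methods. We do not claim optimality of the number of communication rounds. The boundary case $\nu=\mu$ and versions that adapt to an unknown $\nu$ are left open.

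\appendix
\subsection{Proof of Lemma~\ref{le:ne}}\label{ap:ne}
Suppose $x$ and $x'$ both satisfy \eqref{eq:sup}, and let $\nu<\mu$ be the larger of their parameters. Testing each against the other and summing over $h$ gives $\ip{M(x)-M(x')}{x-x'}\le\nu\|x-x'\|^2$. Hence $x=x'$.

Strong monotonicity makes $F^h(\cdot,x^{*,-h})$ $\mu$-strongly convex. Together with \eqref{eq:sup}, this gives, for $p\in\Omega^h$,
\[
F^h(p,x^{*,-h})-F^h(x^*)\ge\frac{\mu-\nu}2\|p-x^{*h}\|^2 .
\]
This proves a).

For convex sets, \eqref{eq:sup} with $\nu=0$ is the first-order condition of each cluster's convex problem, so it characterizes Nash equilibria. It is equivalent to the variational inequality of $M$ over $\Omega$. A continuous strongly monotone mapping on a nonempty closed convex set has exactly one such solution \cite[Theorem~2.3.3]{FP}. This proves b).\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:sys}}\label{ap:sys}
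Fix $k$. Write $E=E_k$ and $\tilde l=\bar l-\lambda^*$, and define
\begin{align*}
\Theta&=\sum_h\frac1{N_hK}\sum_{i\in\I_h}\sum_{j=1}^K\|\lambda_{i,j}-\bar l^h\|^2,\\
Z^2&=\|\tilde x_{k+1}\|^2+\|d_{k+1}\|^2+\|d_k\|^2,\\
\Sigma_k&=Z^2+K\eta^2\Theta .
\end{align*}

\textbf{Part 1 -- Averaged dynamics.}
Averaging \eqref{eq:a3} gives
\begin{equation}\label{eq:avg}
d_{k+1}=-\eta(\bar a+\bar l).
\end{equation}
By \eqref{eq:a4} and the initialization, $\bar y^h(k)=\frac1{N_h}\sum_{i\in\I_h}g_i(u_i(k))$. Each $g_i$ is $(L_1+\gamma)$-Lipschitz, and the cluster average of the $g_i$ is $A^h$. Hence
\[
\|\bar y(k)-A(x_k)\|\le(L_1+\gamma)U_k .
\]
It follows that $e=\eta(\bar a-2A(x_k)+A(x_{k-1}))$ satisfies $\|e\|\le E$. Using $\lambda^*=-A(x^*)$, we rewrite \eqref{eq:avg} as
\begin{equation}\label{eq:outer}
d_{k+1}+\eta\big(A(x_k)-A(x^*)\big)+B_k+\eta\tilde l+e=0 .
\end{equation}
Since $\eta L\le\frac14$ and $\tilde x_k=\tilde x_{k+1}-d_{k+1}$,
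\[
\eta\|\tilde l\|\le\tfrac54\|d_{k+1}\|+\tfrac14\|\tilde x_{k+1}\|+\tfrac14\|d_k\|+E\le\tfrac43Z+E .
\]
The inequality $(r+s)^2\le\frac98r^2+9s^2$ then gives
\begin{equation}\label{eq:l}
\eta^2\|\tilde l\|^2\le2Z^2+9E^2 .
\end{equation}

\textbf{Part 2 -- The projection loop.}
Consider one step of \eqref{eq:a2}, from $\lambda$ to $\lambda'$, with nearest point $p$. It satisfies $\lambda'-\lambda=m(w_i-\eta\lambda'-p)$. Let a tilde denote the deviation from $\lambda^{*h}$ or $x^{*h}$. Taking the inner product with $\tilde\lambda'/m$ gives
\begin{multline*}
\frac{\|\tilde\lambda'\|^2-\|\tilde\lambda\|^2+\|\lambda'-\lambda\|^2}{2m}\\
=\ip{\tilde\lambda'}{w_i-\eta\lambda'-x^{*h}}-\ip{\tilde\lambda'}{\tilde p}.
\end{multline*}
By Lemma~\ref{le:coco},
\[
\ip{\tilde\lambda'}{\tilde p}\ge\frac m2\|\tilde p\|^2-\|\lambda'-\lambda\|\,\|\tilde p\|\ge-\frac{\|\lambda'-\lambda\|^2}{2m}.
\]
Therefore
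\begin{equation}\label{eq:step}
\frac{\|\tilde\lambda'\|^2-\|\tilde\lambda\|^2}{2m}\le\ip{\tilde\lambda'}{w_i-\eta\lambda'-x^{*h}}.
\end{equation}

By \eqref{eq:a1} and \eqref{eq:avg}, $w_i=x_{k+1}^h+\eta\bar l^h+\varepsilon_i$, where
\[
\varepsilon_i=Q_h(u_i(k)-x_k)-\eta(a_i-\bar a^h).
\]
Here $\nc{\bm\varepsilon}\le U_k+\eta(2Y_k+Y_{k-1})\le E$. Insert this in \eqref{eq:step}, average over the $K$ steps and over $i\in\I_h$, and sum over $h$. The left side telescopes to $\frac\eta2(\Lambda_{k+1}-\Lambda_k)$, because $\eta=1/(mK)$. On the right, $\bar l^h$ is the mean of the vectors $\lambda'$, and the same average of $\|\tilde\lambda'\|^2$ is $\|\tilde l\|^2+\Theta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pass}
\frac\eta2(\Lambda_{k+1}-\Lambda_k)\le\ip{\tilde l}{\tilde x_{k+1}}-\eta\Theta+E\sqrt{\|\tilde l\|^2+\Theta}.
\end{equation}

\textbf{Part 3 -- Descent.}
In \eqref{eq:outer}, substitute $\eta A(x_k)=\eta A(x_{k+1})-B_{k+1}$ and take the inner product with $2\tilde x_{k+1}$. Strong monotonicity of $A$ and $\eta m=1/K$ give
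\begin{align*}
&\|\tilde x_{k+1}\|^2-\|\tilde x_k\|^2+\|d_{k+1}\|^2+\tfrac2K\|\tilde x_{k+1}\|^2\\
&\quad-2\ip{B_{k+1}}{\tilde x_{k+1}}+2\ip{B_k}{\tilde x_k}+2\ip{B_k}{d_{k+1}}\\
&\quad+2\eta\ip{\tilde l}{\tilde x_{k+1}}\le2E\|\tilde x_{k+1}\| .
\end{align*}
Now use \eqref{eq:pass} and $2|\ip{B_k}{d_{k+1}}|\le\frac14(\|d_k\|^2+\|d_{k+1}\|^2)$:
\begin{multline*}
\Phi_{k+1}-\Phi_k+\tfrac2K\|\tilde x_{k+1}\|^2+\tfrac14\big(\|d_{k+1}\|^2+\|d_k\|^2\big)\\
+2\eta^2\Theta\le2E\Big(\|\tilde x_{k+1}\|+\eta\sqrt{\|\tilde l\|^2+\Theta}\Big).
\end{multline*}
As $K\ge8$, the left side is at least $\Phi_{k+1}-\Phi_k+2\Sigma_k/K$. By \eqref{eq:l}, $\eta^2(\|\tilde l\|^2+\Theta)\le2\Sigma_k+9E^2$. So the right side is at most
\[
2(1+\sqrt2)E\sqrt{\Sigma_k}+6E^2\le\frac{\Sigma_k}K+(6K+6)E^2 .
\]
This proves \eqref{eq:s1}.

Next,
\[
\Lambda_{k+1}\le2\|\tilde l\|^2+2\nc{\bm\lambda(k+1)-\bar l}^2\le2\|\tilde l\|^2+2K\Theta .
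\]
With \eqref{eq:Phi} and \eqref{eq:l}, we obtain $\Phi_{k+1}\le\frac{21}4Z^2+2K\eta^2\Theta+18E^2$. This proves \eqref{eq:s2}.

\textbf{Part 4 -- Disagreement.}
By \eqref{eq:mix} and \eqref{eq:a3},
\[
U_{k+1}\le\delta\big(U_k+N\eta\nc{\bm a+\bm l}\big).
\]
Equation \eqref{eq:avg} gives $\eta(a_i+l_i)=-d_{k+1}^h+\eta(a_i-\bar a^h)+\eta(l_i-\bar l^h)$. Jensen's inequality gives $\nc{\bm l-\bar l}^2\le\Theta$. Thus
\[
\eta\nc{\bm a+\bm l}\le\|d_{k+1}\|+E+\eta\sqrt\Theta\le\sqrt{2\Sigma_k}+E .
\]
Since $U_k\le E$, we get $U_{k+1}\le\delta N(\sqrt{2\Sigma_k}+2E)$.

Similarly, \eqref{eq:mix} and \eqref{eq:a4} give
\[
Y_{k+1}\le\delta\Big[Y_k+(L_1+\gamma)\big(\sqrt H\|d_{k+1}\|+U_{k+1}+U_k\big)\Big].
\]
Hence $\eta Y_{k+1}\le\delta(D_k+\zeta N\sqrt{\Sigma_k}+\zeta U_{k+1})$. Adding $\zeta U_{k+1}$ and using $\delta\le1$ yields
\[
D_{k+1}\le\delta\zeta N\big[(2\sqrt2+1)\sqrt{\Sigma_k}+5E\big],
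\]
which implies \eqref{eq:s3}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:low}
Symbols introduced here are local to this proof. We choose hidden directions in response to the queries, following \cite{NY}. Two facts serve both parts.

First, if $\Omega^h$ is the sphere about the origin through $x^{*h}$ and $M^h(x^*)=\nu x^{*h}$, then \eqref{eq:sup} holds with equality.

Second, a strict equilibrium $x^*$ of a zero-sum game is its only equilibrium. Indeed, any equilibrium $x$ satisfies
\[
F^1(x)\le F^1(x^{*1},x^2)\le F^1(x^*)\le F^1(x^1,x^{*2})\le F^1(x),
\]
and strictness forces $x=x^*$. By Lemma~\ref{le:ne}, it therefore suffices to check the assumptions and the error bounds.

\textbf{Part a) -- Gradients.}
We adapt the chain construction for saddle problems in \cite{ZHZ}. Let $\beta=L/4$ and $q=e^{-s}$, where $2\beta\sinh s=\mu-\nu$. Then $s\le2/\chi$. Choose an even $d>k$ so large that
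\[
\sum_{j=k+1}^dq^{2j}\ge\frac14q^{2k}\sum_{j=1}^dq^{2j}.
\]
Let $n_1=n_2=d+k+1$. Let $v_1,\dots,v_d\in\R^n$ be orthonormal, with $v_j$ supported in block 1 for odd $j$ and in block 2 for even $j$. Put $z_j=\ip{v_j}x$, $z_0=1$ and $z_{d+1}=qz_d$. Define $F^2=-F^1$ and
\[
F^1=\frac\mu2\big(\|x^1\|^2-\|x^2\|^2\big)+\beta\sum_{j=0}^{d-1}(-1)^{j+1}z_jz_{j+1}-\frac{\beta q}2z_d^2 .
\]
Then
\[
M(x)=\mu x+\beta\sum_{j=1}^d(z_{j+1}-z_{j-1})v_j .
\]
Its Jacobian is $\mu I$, plus a skew matrix of norm at most $2\beta$, plus $\beta qv_dv_d^T$. So $M$ is $\mu$-strongly monotone and $L$-Lipschitz.

The point $x^*=\sum_jq^jv_j$ satisfies $M(x^*)=\nu x^*$. Let $\Omega^h$ be the sphere about the origin through $x^{*h}$. Its radius does not depend on the $v_j$.

Upon query $l$, choose $v_l$ orthogonal to the earlier $v_j$ and to the first $l$ queries. After the output, choose the remaining $v_j$ orthogonal to all queries and to $\hat x$. The dimensions permit these choices. At query $l$ we have $z_j=0$ for all $j\ge l$, so the answer depends only on $v_1,\dots,v_l$. The answers are therefore consistent with the final game. Since $\hat x\perp v_j$ for $j>k$, we obtain $\|\hat x-x^*\|\ge\frac12q^k\|x^*\|$.

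\textbf{Part b) -- Projections.}
We nest, at geometric scales, a simplex construction of the kind used for linear minimization oracles \cite{Jaggi}. Let
\[
J=\lfloor\chi^2/30\rfloor,\quad S=\lfloor k/J\rfloor+1,\quad d=SJ+k+1 .
\]
As $\chi\ge8$, we have $J\ge2$ and $J\ge\chi^2/45$. Write $x^1=(a,b)$ and $x^2=c$, with $a,b,c\in\R^d$. With $\beta=L/2$, set
\[
F^1=-F^2=\frac\mu2\big(\|a\|^2+\|b\|^2-\|c\|^2\big)+\beta\ip ac .
\]
The mapping $M=(\mu a+\beta c,\ \mu b,\ \mu c-\beta a)$ satisfies Assumption~\ref{as:map}.

Take orthonormal vectors $e_{s,j}$ in the $a$-coordinates and $b_s$ in the $b$-coordinates, for $0\le s<S$ and $1\le j\le J$. Let $r_s=2^{-s}$ for $s<S$, and $r_S=0$. Define $o_0=0$ and
\begin{align*}
o_{s+1}&=o_s+\frac{r_s}{2J}\sum_{j=1}^Je_{s,j}+\sqrt{r_s^2-r_{s+1}^2}\;b_s,\\
p_{s,j}&=o_s+r_se_{s,j}.
\end{align*}
Let $\Omega^1$ consist of all $p_{s,j}$ and of $x^{*1}=o_S=(a^*,b^*)$. Let $x^{*2}=c^*=\beta a^*/(\mu-\nu)$, and let $\Omega^2$ be the sphere about the origin through $c^*$. Its radius does not depend on the chosen vectors. We have $\|b^*\|=1$, $\|a^*\|^2\le1/(3J)$ and $\|c^*\|^2\le\chi^2/(12J)$. Hence $\|x^*\|^2\le5$.

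\emph{Verification of \eqref{eq:sup}.} For cluster 2, $M^2(x^*)=\nu c^*$. For cluster 1, $M^1(x^*)=(\omega a^*,\mu b^*)$ with $\omega=\mu+\beta^2/(\mu-\nu)$. Using $\sum_{s'\ge s}r_{s'}^2\le\frac43r_s^2$, we find
\begin{align*}
\ip{M^1(x^*)}{p_{s,j}-o_S}&\ge r_s^2\Big(\frac\omega{2J}-\frac\omega{3J}-\mu\Big),\\
\|p_{s,j}-o_S\|^2&\ge r_s^2\Big(2-\frac1J\Big).
\end{align*}
So \eqref{eq:sup} holds if $6J(\mu-\nu)\le\omega-3\nu$. Since $\beta\ge4\mu$,
\[
\omega-3\nu\ge\frac{7\beta^2}{8(\mu-\nu)}=\frac7{32}\chi^2(\mu-\nu),
\]
and the choice of $J$ suffices.

\emph{The answers.} Only projections onto $\Omega^1$ carry information. Order the points $p_{s,j}$ lexicographically, put $o_S$ last, and let the oracle return the first nearest point. Suppose query $l$ is $y$ and the $l$-th point is $p_{s,j}$. At this moment fix $e_{s,j}$, and also $b_{s-1}$ if $j=1$ and $s\ge1$. Choose them orthogonal to the earlier vectors and to all queries so far. After the output, choose the remaining vectors orthogonal to all queries and to $\hat x^1$. The first $l$ points are determined at query $l$. We claim that one of them is nearest to $y$.

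Let $\xi=\max_{j'\le j}\ip y{e_{s,j'}}$. Then $\xi\ge0$, since $y\perp e_{s,j}$. Every point of level $s$ or later, including $o_S$, has the form $o_s+v$ with $v\perp o_s$. Its squared distance from $y$ is
\[
\|y-o_s\|^2+\|v\|^2-2\ip yv .
\]
Among $p_{s,1},\dots,p_{s,j}$, the smallest value of $\|v\|^2-2\ip yv$ is $r_s^2-2r_s\xi$. For every later point, $\|v\|^2\ge r_s^2$, because the squared $b$-increments telescope. For such a point also $\ip yv\le r_s\xi/2$, because $y$ is orthogonal to all vectors not yet fixed. This proves the claim, and the answers are consistent with the final set.

The vector $b_{S-1}$ is fixed only after the output. Hence
\[
\|\hat x-x^*\|\ge r_{S-1}\ge2^{-45k/\chi^2}\ge\tfrac13e^{-32k/\chi^2}\|x^*\| .
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:threshold}}\label{ap:thr}
Choose $\tau\in(0,1)$ with $\tau^2>\max\{\mu/L,\ 2\mu/\nu-1\}$. For $x=(a,b)\in\R^d\times\R$, let $F(x)=\frac\mu2\|a\|^2+\frac L2b^2$. For a unit vector $v\in\R^d$, put $x^*=(v,0)$ and $\Omega=\Omega_0\cup\{x^*\}$, where
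\[
\Omega_0=\{(0,\tau),(0,-\tau)\}\cup\{(a,0):\|a\|=2\}.
\]
The point $x^*$ is the unique minimizer, because $\mu<L\tau^2$. At $(0,\pm\tau)$, the left side of \eqref{eq:sup} equals $-\mu+\frac\nu2(1+\tau^2)>0$. At a point $(a,0)$ with $\|a\|=2$, it is at least $\mu\ip v{a-v}+\frac\mu2\|a-v\|^2=\frac32\mu$. This proves a).

Call $y=(a,b)$ \emph{revealing} if $\|a\|\le\frac32$ and $\ip av\ge(1-\tau^2)/2$. If $y$ is not revealing, then $x^*$ is not a nearest point to $y$. Indeed, for $\|a\|>\frac32$ the sphere is strictly closer, since $|\|a\|-2|<\|a\|-1$. For $\|a\|\le\frac32$, the squared distance to $x^*$ exceeds that to the nearer of $(0,\pm\tau)$ by
\[
1-\tau^2-2\ip av+2\tau|b|>0 .
\]
Also, every point within $\frac12$ of $x^*$ is revealing.

Draw $v$ uniformly from the unit sphere. For a unit vector $e$ and $0\le\varepsilon<1$, one has $\Pr(\ip ev\ge\varepsilon)\le e^{-d\varepsilon^2/2}$ \cite[Lemma~2.2]{Ball}. So any fixed $y$ is revealing with probability at most $e^{-cd}$, where $c=(1-\tau^2)^2/18$.

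Fix the random seed of the algorithm and a rule for ties in $\Omega_0$. Run the algorithm with the projection onto $\Omega_0$. Its $k$ queries and its output are independent of $v$. With probability at least $1-(k+1)e^{-cd}$, none of them is revealing. In that case the run on $\Omega$ is identical, and its output is not within $\frac12$ of $x^*$. Averaging over the seed and selecting a suitable $v$ proves b).\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Meng} M.~Meng and X.~Li, ``On the linear convergence of distributed Nash equilibrium seeking for multi-cluster games under partial-decision information,'' arXiv:2005.06923, 2020.
\bibitem{Leaderless} J.~Zimmermann, T.~Tatarenko, V.~Willert, and J.~Adamy, ``Solving leaderless multi-cluster games over directed graphs,'' \emph{Eur. J. Control}, vol.~62, pp.~14--21, 2021.
\bibitem{Source} J.~Zimmermann, T.~Tatarenko, V.~Willert, and J.~Adamy, ``Projected gradient-tracking in multi-cluster games and its application to power management,'' arXiv:2202.12124, 2022.
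\bibitem{Nguyen} D.~T.~A. Nguyen, M.~Bianchi, F.~D\"orfler, D.~T. Nguyen, and A.~Nedi\'c, ``Constrained multi-cluster game: Distributed Nash equilibrium seeking over directed graphs,'' arXiv:2404.14554, 2024.
\bibitem{TN} T.~Tatarenko and A.~Nedi\'c, ``Fast distributed Nash equilibrium seeking in monotone games,'' arXiv:2507.11703, 2025.
\bibitem{Kovalev} D.~Kovalev, A.~Beznosikov, A.~Sadiev, M.~Persiianov, P.~Richt\'arik, and A.~Gasnikov, ``Optimal algorithms for decentralized stochastic variational inequalities,'' arXiv:2202.02771, 2022.
\bibitem{Barber} R.~F. Barber and W.~Ha, ``Gradient descent with non-convex constraints: local concavity determines convergence,'' \emph{Inf. Inference}, vol.~7, 2018.
\bibitem{Balashov} M.~V. Balashov, B.~T. Polyak, and A.~A. Tremba, ``Gradient projection and conditional gradient methods for constrained nonconvex minimization,'' \emph{Numer. Funct. Anal. Optim.}, vol.~41, 2020.
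\bibitem{Deng} K.~Deng and J.~Hu, ``Decentralized projected Riemannian gradient method for smooth optimization on compact submanifolds,'' arXiv:2304.08241, 2023.
\bibitem{Harks} T.~Harks and J.~Schwarz, ``Generalized Nash equilibrium problems with mixed-integer variables,'' arXiv:2107.13298, 2021.
\bibitem{BeckEldar} A.~Beck and Y.~C. Eldar, ``Sparsity constrained nonlinear optimization: Optimality conditions and algorithms,'' \emph{SIAM J. Optim.}, vol.~23, 2013.
\bibitem{BeckTeboulle} A.~Beck and M.~Teboulle, ``Global optimality conditions for quadratic optimization problems with binary constraints,'' \emph{SIAM J. Optim.}, vol.~11, 2000.
\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{MT} Y.~Malitsky and M.~K. Tam, ``A forward-backward splitting method for monotone inclusions without cocoercivity,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
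\bibitem{Lan} G.~Lan, ``Gradient sliding for composite optimization,'' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{Ye} H.~Ye, L.~Luo, Z.~Zhou, and T.~Zhang, ``Multi-consensus decentralized accelerated gradient descent,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.
\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{Gribik} P.~R. Gribik, W.~W. Hogan, and S.~L. Pope, ``Market-clearing electricity prices and energy uplift,'' working paper, Harvard University, 2007.
\bibitem{FP} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ZHZ} J.~Zhang, M.~Hong, and S.~Zhang, ``On lower iteration complexity bounds for the convex concave saddle point problems,'' \emph{Math. Program.}, vol.~194, 2022.
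\bibitem{Jaggi} M.~Jaggi, ``Revisiting Frank-Wolfe: Projection-free sparse convex optimization,'' in \emph{Proc. ICML}, 2013.
\bibitem{Ball} K.~Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\end{thebibliography}

\end{document}
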